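# Max-Plus Lower Bounds for the Maximum Bichromatic Discrepancy, with applications to Unions of Rectangles and Dynamic Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobkin, Gunopulos and Maass found the best union of two disjoint axis-aligned rectangles for $n$ weighted points in near quadratic time. We determine how far this extends for max-plus programs, a model of dynamic programming that includes their algorithm. Near quadratic time suffices for three disjoint rectangles, and for two that may overlap. For four disjoint rectangles, or three that may overlap, every max-plus program needs $\Omega(n^3)$ steps. In the same model, maintaining the best box in fixed dimension $d\ge2$ costs $n^{d-1/2}$ amortized steps per update, up to logarithmic factors. The lower bounds use no hardness hypothesis.

## 1. Introduction

This paper is about the limits of the methods that Dobkin, Gunopulos and Maass [DGM] introduced for computing discrepancy. Let $S$ be a set of $n$ points with real weights $\chi$, and let $\chi(A)$ be the total weight in a range $A$. We write $\Delta_{max}$ for the largest value of $\chi(A)$ over a family of ranges, which always includes the empty range. The maximum bichromatic discrepancy is the larger of the values of $\Delta_{max}$ for $\chi$ and for $-\chi$. All rectangles and boxes are axis-aligned.

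We prove the following bounds for both quantities.

| Problem | Running time | Lower bound for max-plus programs |
|---|---|---|
| Three disjoint rectangles | $O(n^2\log n)$ | $\Omega(n^2)$ |
| Four disjoint rectangles | $O(n^3)$ | $\Omega(n^3)$ |
| Two arbitrary rectangles | $O(n^2\log^2 n)$ | $\Omega(n^2)$ |
| Three arbitrary rectangles | | $\Omega(n^3)$ |
| One box in dimension $d\ge2$, per update (amortized) | $n^{d-1/2}\log^{O(1)}n$ | $\Omega(n^{d-1/2})$ |

The rest of the introduction gives the background on unions, on updates and on the model. Section 2 contains the lower bounds and section 3 the algorithms. In section 4 we consider $\pm1$ weights, larger unions and unrestricted algorithms. Running times refer to the real RAM, and all our algorithms are also max-plus programs.

### 1.1 Unions of rectangles and the minimizing disagreement problem

When the weights are labels $\pm1$, the range that attains $\Delta_{max}$ is the hypothesis with the least empirical error. This was one motivation for the $O(n^2\log n)$ algorithm of [DGM] for a single rectangle. Barbay, Chan, Navarro and Pérez-Lantero [BCNP] improved it to $O(n^2)$, and to $O(n^d)$ in dimension $d$.

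Let $\mathcal R_k$ be the family of unions of at most $k$ disjoint rectangles, and $\mathcal U_k$ the family of unions of at most $k$ arbitrary ones. Theorem 10 of [DGM] says that $\mathcal R_2$ also takes only $O(n^2\log n)$ time. One would like to know which richer hypotheses come at this price.

The general bound is $O(n^{2k})$ for $\mathcal U_k$, from Chan's algorithm [Ch] for weighted depth in dimension $4k$. We know of no earlier bound below $O(n^4)$ for $\mathcal U_2$. The related problem for the symmetric difference of two boxes is studied in [FHPS]. Our results give a complete answer for max-plus programs: near quadratic cost is possible for $\mathcal R_k$ exactly when $k\le3$, and for $\mathcal U_k$ exactly when $k\le2$.

### 1.2 The dynamic problem

On the line, [DGM] maintain the best interval in $O(\log n)$ time per insertion or deletion. Their second open problem asks for a fast dynamic algorithm in higher dimensions. The partition of Overmars and Yap [OY] can be adapted to save a factor of about $\sqrt n$ over recomputation. Our contribution is that no max-plus algorithm can save more. In particular, updates in the plane cannot take even linear time in this model. Conditional lower bounds for other dynamic geometric problems appear in [DI] and [JX].

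### 1.3 Max-plus programs

A *max-plus program* for a point set $S$ is a sequence of values. Each value is one of the following:

- an arbitrary linear form in the weights;
- a combination $\lambda g+\mu g'$ of earlier values, with constants $\lambda,\mu>0$;
- the maximum of two earlier values.

The program may depend in any way on the locations of the points, but it must be correct for all real weights. Our lower bounds count only the maxima, so prefix sums and their differences are free. This extends the usual model of pure dynamic programming ([JS], [Ju]). It contains Algorithms 1 and 2 of [DGM], their dynamic algorithm for intervals and their algorithm for $\mathcal R_2$.

The model is a real restriction, since a program cannot branch on the weights or subtract one maximum from another. Some restriction is needed if we only count comparisons, because linear decision trees solve our static problems with $O(n\log^2n)$ of them [KLM].

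Backurs, Dikkala and Tzamos [BDT] proved a lower bound of $n^{d-o(1)}$ for a single static box, under a hypothesis on weighted cliques. Several hypotheses of this kind have recently been refuted [AV], which makes unconditional statements desirable. From [BDT] we borrow the idea of writing one parameter on two sides of a box in two different orders, and of tying the sides together with quadruples of signed points.

## 2. The lower bounds

### 2.1 Adjacent ranges

We identify a range with its incidence vector. Let $V$ be any finite set of vectors. A *face* of $V$ is the set of maximizers of $\langle A,\chi\rangle$ for some $\chi$. The maximizers of a second function $\chi'$ within this face form a face again, as we see from $\Lambda\chi+\chi'$ with $\Lambda$ large. So we may impose conditions one after another. Two vectors are *adjacent* if together they form a face.

The next lemma is a geometric form of Schnorr's argument for monotone circuits [Sc]. Pairwise adjacent vertices were used for a different class of algorithms by Bondarenko [Bo], and the step with triangles is classical [Sh].

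*Lemma 1:* If $K\subseteq V$ is pairwise adjacent and $|K|\ge2$, then every max-plus program for $\max_{A\in V}\langle A,\chi\rangle$ takes at least $|K|/2$ maxima.

*Proof:* Every value $g$ is the support function of a polytope $Q_g$. A linear form gives a point, a combination gives a Minkowski combination, and a maximum gives the convex hull of a union. The output gives $\operatorname{conv}V$.

Each $A\in K$ is a vertex of $\operatorname{conv}V$. Choose a generic $\chi_A$ that is maximized at $A$, and let $p_g(A)$ be its unique maximizer in $Q_g$. We say that $A$ *uses* the output and both arguments of every combination that it uses. For every maximum that it uses, it also uses one chosen argument that attains the maximum at $\chi_A$.

If $A$ uses $g$, then for all small $\epsilon>0$
$$A+\epsilon\,(Q_g-p_g(A))\subseteq\operatorname{conv}V .$$
This holds for the output. It passes from $g$ to a used argument $g'$, because a positive multiple of $Q_{g'}-p_{g'}(A)$ lies in $Q_g-p_g(A)$.

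Suppose $A$ and $B$ both use $g$, and put $\delta=p_g(B)-p_g(A)$. The points $A+\epsilon\delta$ and $B-\epsilon\delta$ lie in $\operatorname{conv}V$, and their midpoint is on the edge $AB$. So both are on that edge, and $\delta=c_{AB}(B-A)$ for a scalar $c_{AB}$. Three vertices are never collinear, so summing around a triangle of users gives $c_{AB}=c_{BC}=c_{CA}$. Hence $p_g$ is either constant or injective on the users of $g$. Call $g$ *separating* if $p_g$ is not constant on them.

The output is separating and a linear form is not. A separating combination has a separating argument. So each $A\in K$ can descend from the output, through separating values that it uses, to a separating maximum $g$ whose chosen argument $g'$ is not separating. If $B$ stops at the same pair, then
$$p_g(A)=p_{g'}(A)=p_{g'}(B)=p_g(B),$$
and so $A=B$. Each maximum has two arguments, and the lemma follows. □

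*Lemma 2:* Let $A(\alpha)$, for $\alpha\in[m]^q$, be ranges with the following properties.

(a) They form a face.

(b) Every function of a single parameter $\alpha_i$ equals $\chi(A(\alpha))$ plus a constant, for some $\chi$.

(c) For all $i\ne j$, $a\ne a'$ and $b\ne b'$, there is a point whose membership in $A(\alpha)$ is a function $\phi(\alpha_i,\alpha_j)$ with $\phi(a,b)+\phi(a',b')\ne\phi(a,b')+\phi(a',b)$.

Then these $m^q$ ranges are distinct and pairwise adjacent.

*Proof:* They are distinct by (b). Let $\alpha\ne\alpha'$. By (a) and (b), the ranges whose $i$-th parameter is $\alpha_i$ or $\alpha'_i$ for every $i$ form a face. Where $\alpha_i\ne\alpha_i'$, let $\xi_i\in\{0,1\}$ indicate the second choice. On this face, (c) supplies a nonzero multiple of $\xi_i\xi_j$ plus an affine function. With (b) we can therefore realize $-\sum_{i<j}(\xi_i-\xi_j)^2$ up to a constant. Its only maximizers are $\alpha$ and $\alpha'$. □

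In each construction below the chosen ranges have a common point. A large extra weight on it shows that they remain adjacent in $V\cup-V$. So our bounds for $\Delta_{max}$ hold for the maximum bichromatic discrepancy as well.

### 2.2 A pattern of points

We encode a parameter $a\in[m]$ in two ways. Let $u(a)=a/(m+1)$, and let $v(a)$ be the fractional part of $a\sqrt2$. We call these numbers *code values*.

*Lemma 3:* If $a\ne a'$, then $|u(a)-u(a')|\,|v(a)-v(a')|\ge1/(8m)$. There is a set $Z_0\subset(0,1)^2$ of $O(m)$ points that meets every open rectangle of area at least $1/(8m)$ with sides at code values. No coordinate of $Z_0$ is a code value.

*Proof:* Let $q=|a-a'|$. Then $|v(a)-v(a')|=|q\sqrt2-p|<1$ for an integer $p$, and
$$|q\sqrt2-p|=\frac{|2q^2-p^2|}{q\sqrt2+p}\ge\frac1{4q}.$$
This gives the first claim. Each rectangle in the second claim contains a dyadic box of area at least $1/(128m)$. A van der Corput set of $O(m)$ points meets all such boxes [Mat]. There are finitely many rectangles and they are open, so we may perturb this set slightly. □

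Choose a set $G\subset(0,1)$ of $O(m)$ numbers, none of them a code value, with three properties:

- It contains the coordinates of $Z_0$.
- Each code value $c$ is the only one between its two neighbors $c^-,c^+\in G$.
- A subset $H\subset G$ of size $O(\sqrt m)$ cuts $(0,1)$ into intervals shorter than $(8m)^{-1/2}$.

Let $Z\subset G\times G$ consist of $Z_0$ and the points $(c^\pm,e^\pm)$ with $c,e\in\{u(a),v(a)\}$ and $a\in[m]$. Then $|Z|=O(m)$.

We may assume that the sides of rectangles avoid all coordinates of points. Disjoint then means having disjoint interiors. A side will be described by an *offset* outside $G$, and we identify offsets that no element of $G$ separates.

A *ruler* is a copy of $G$ on a unit segment. Suppose that the part of a ruler inside a range is determined by one side crossing it. Then weights on the ruler realize any function of that side's offset, up to a constant.

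Consider a copy of $Z$ in a unit square. For a given family of ranges, we call it a *corner* with offsets $s,s'$ if the membership of its point $(x,y)$ has the form
$$\pm[s>x][s'>y]+\kappa_1[s>x]+\kappa_2[s'>y]+\kappa_3 ,$$
where the sign and the $\kappa_i$ are fixed. This is the case when the two lines at $s$ and $s'$ cut the square into four parts, and a fixed set of one or three parts is covered.

*Lemma 4:* (i) Let $c,e\in\{u,v\}$. There are weights on a corner that give the value 1 if $(s,s')=(c(a),e(a))$ for some $a$, and 0 otherwise.

(ii) Suppose two corners together have the offsets $u(\alpha_i),v(\alpha_i),u(\alpha_j),v(\alpha_j)$, and each involves both parameters. Then condition (c) holds for $i$ and $j$.

*Proof:* (i) Give the four points $(c(a)^\pm,e(a)^\pm)$ alternating signs. The terms with $\kappa_i$ cancel, and up to sign we are left with $[s=c(a)][s'=e(a)]$. Now sum over $a$.

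(ii) The values $a,a',b,b'$ span an open rectangle in each corner. By Lemma 3 the product of the two areas is at least $(8m)^{-2}$. So one of the rectangles contains a point of $Z_0$. For this point the two sides of the inequality in (c) differ by 1. □

When we maximize the function in (i), we say that we *link* the two sides.

### 2.3 Unions of rectangles

Take a fixed square that contains the two templates below with some margin. Let $S$ consist of its integer points, which we call *guards*, a ruler on every unit grid segment, and a copy of $Z$ in every unit square. Then $|S|=O(m)$. The offset of a side is the fractional part of its coordinate.

```
. 4 . . .
. 4 1 1 1        . . 3 . .
. 4 . 2 .        . 2 * 2 2
3 3 3 2 .        1 1 * 1 .
. . . 2 .        . . 3 . .
```

Figure 1: The guards of the windmill and of the double cross. Starred guards lie in two rectangles.

The range $A(\alpha,\beta,\gamma)$ is the union of rectangles $R_i$, where $R_i$ contains exactly the guards $T_i$ and has the offsets below. One end of each $T_i$ is its *tip*.

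| Windmill | $T_i$ | tip | left | top | right | bottom |
|---|---|---|---|---|---|---|
| $R_1$ | $\{0,1,2\}\times\{1\}$ | $(2,1)$ | $u(\alpha)$ | $v(\alpha)$ | $v(\beta)$ | $u(\beta)$ |
| $R_2$ | $\{1\}\times\{-2,-1,0\}$ | $(1,-2)$ | $u(\gamma)$ | $u(\beta)$ | $v(\beta)$ | $v(\gamma)$ |
| $R_3$ | $\{-2,-1,0\}\times\{-1\}$ | $(-2,-1)$ | $v(\alpha)$ | $u(\alpha)$ | $u(\gamma)$ | $v(\gamma)$ |
| $R_4$ | $\{-1\}\times\{0,1,2\}$ | $(-1,2)$ | $u(\alpha)$ | $u(\alpha)$ | $u(\alpha)$ | $u(\alpha)$ |

| Double cross | $T_i$ | tip | left | top | right | bottom |
|---|---|---|---|---|---|---|
| $R_1$ | $\{0,1,2,3\}\times\{1\}$ | $(0,1)$ | $v(\gamma)$ | $u(\gamma)$ | $v(\alpha)$ | $u(\alpha)$ |
| $R_2$ | $\{1,2,3,4\}\times\{2\}$ | $(4,2)$ | $v(\beta)$ | $u(\beta)$ | $v(\gamma)$ | $u(\gamma)$ |
| $R_3$ | $\{2\}\times\{0,1,2,3\}$ | $(2,0)$ | $u(\alpha)$ | $v(\alpha)$ | $u(\beta)$ | $v(\beta)$ |

Consecutive rectangles of the windmill touch along a common line, and opposite ones are apart. So the windmills belong to $\mathcal R_4$. The double crosses belong to $\mathcal U_3$.

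*Lemma 5:* The windmills form a face of $\mathcal R_4$, and the double crosses form a face of $\mathcal U_3$.

*Proof:* We restrict in three steps. Every $A(\alpha,\beta,\gamma)$ attains the maximum in each of them.

*Step 1.* Let $T=\bigcup T_i$. Give weight $+1$ to the guards in $T$ and $-1$ to the others, so that a maximizer contains exactly the guards of $T$. Any two tips span a box that contains a guard outside $T$. So do a tip and the far end of a different $T_i$. Hence each rectangle contains one tip, and with it the whole of its $T_i$. It contains no other guard. For the windmill this follows from disjointness, and for the double cross from the fact that no $T_i$ can be enlarged within $T$.

*Step 2.* We make touching sides coincide. For the windmill, require that the ruler from $(-1,1)$ to $(0,1)$ be covered. Only $R_4$ and $R_1$ meet it, and they are disjoint. So the right side of $R_4$ and the left side of $R_1$ have the same offset. We do the same for the three rotations of this ruler about the origin.

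For the double cross, require that the ruler from $(1,1)$ to $(1,2)$ be covered. Then the top offset of $R_1$ is at least the bottom offset of $R_2$. Next give weight $-1$ to the rulers from $(0,1)$ to $(0,2)$ and from $(4,1)$ to $(4,2)$. At least $|G|$ of their points are covered, with equality exactly when the two offsets agree.

*Step 3.* Now every unit square that contains a vertex of some $R_i$ is a corner. In the double cross, so are $(1,2)\times(0,1)$ and $(2,3)\times(2,3)$. Indeed, each of these squares is cut by one vertical and one horizontal line. Each part is covered exactly when its guard is in $T$, and one or three of the guards are.

At each of these corners where the table gives both sides the same parameter, link the sides with the codes in the table. Every side takes part in a link. The links and the contacts of step 2 connect all sides that carry the same parameter. Since $u$ and $v$ are injective, the remaining ranges are exactly the $A(\alpha,\beta,\gamma)$. □

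*Theorem 1:* Fix $k$. There are sets of $n$ points on which every max-plus program takes $\Omega(n^3)$ maxima for $\mathcal R_k$ if $k\ge4$, and for $\mathcal U_k$ if $k\ge3$. For the smaller $k\ge1$ the bound is $\Omega(n^2)$.

*Proof:* We check the conditions of Lemma 2 for the two templates. Condition (a) is Lemma 5. A ruler from a tip to a guard outside $T$ is met by only one rectangle. Each parameter appears on a side that crosses such a ruler, which gives (b). Each pair of parameters is carried by one of $R_1,R_2,R_3$, and two opposite corners of that rectangle satisfy Lemma 4(ii). This gives (c). By Lemma 1 we need $m^3/2$ maxima, and we take $m=\Theta(n)$.

For larger $k$, add isolated guards to $T$. Each needs a rectangle of its own, whose offsets we fix with rulers. For the quadratic bound use $k$ isolated guards, and give one of their rectangles the offsets of $R_3$ in the double cross. □

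### 2.4 The dynamic case

We call a dynamic algorithm *max-plus* if its work on each sequence of updates is a max-plus program. Every inserted point brings a new variable, and after every update some value equals the current $\Delta_{max}$. The program may depend on all locations, including future ones.

*Theorem 2:* Fix $d\ge2$. For all large $n$ and all $M\ge n$ there is a sequence of at most $M$ updates, with at most $n$ points present at any time, on which every max-plus algorithm for boxes takes $\Omega(Mn^{d-1/2})$ maxima.

*Proof:* Insert the origin, a ruler on each of the $2d$ half-axes, and a copy of $Z$ in each quadrant spanned by two perpendicular half-axes. Choose $m=\Theta(n)$ so that these are at most $n/2$ points.

Restrict to the boxes $\prod_i[-s_i^-,s_i^+]$ that contain the origin. For them every copy of $Z$ is a corner. For $\alpha\in[m]^d$ define $A(\alpha)$ by
$$s_i^+=u(\alpha_i),\qquad s_{i+1}^-=v(\alpha_i),$$
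with indices modulo $d$. Linking $s_i^+$ with $s_{i+1}^-$ shows that these boxes are the maximizers of some weight function $\chi_0$. The rulers give (b). The corners $(s_i^+,s_j^+)$ and $(s_{i+1}^-,s_{j+1}^-)$ give (c). So the $m^d$ boxes are pairwise adjacent.

In one *round* we delete the points at the offsets $H$ from all rulers and insert them again with new weights. This takes $O(\sqrt m)$ updates, so we can perform $\rho=\Theta(M/\sqrt m)$ rounds. Let $f_\tau$ be the answer after round $\tau$. With $\rho-1$ more maxima we compute
$$\max_\tau\,(f_\tau+z_\tau),$$
where the $z_\tau$ are new variables. We claim that the $\rho m^d$ vectors that correspond to pairs $(A(\alpha),\tau)$ are pairwise adjacent. Within one round this follows from the above, if we make $z_\tau$ large.

Consider $(A(\alpha),\tau)$ and $(A(\alpha'),\tau')$ with $\tau\ne\tau'$. Start from a large multiple of $\chi_0$ in all rounds. With the new weights of round $\tau$, add the function that counts the sides lying in the same interval of $H$ as the corresponding side of $A(\alpha)$. By Lemma 3, the intervals that contain $u(a)$ and $v(a)$ determine $a$. So $A(\alpha)$ is the unique maximizer in round $\tau$. Independently, we make $A(\alpha')$ the unique maximizer in round $\tau'$. Finally we choose the variables $z$ so that these two rounds tie and all others lose. This proves the claim.

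By Lemma 1 the algorithm takes at least $\rho m^d/2-\rho$ maxima. □

Since $M$ is arbitrary, the bound is not due to preprocessing. A single round gives $\Omega(n^d)$ for the static problem. For $d=2$ this is the bound conjectured in [DGM] for the bichromatic discrepancy, restricted to our model.

## 3. The algorithms

### 3.1 Sweeps

In the plane we replace coordinates by ranks, so that sides have integer *positions* $0,\dots,n$ and points lie between positions. If coordinates are repeated, we break ties and forbid the positions between tied points. This only removes options from the maxima below.

Let $P(x,y)$ be the weight to the left of $x$ and below $y$. We tabulate $P$ in $O(n^2)$ time. The rectangle $[l,r]\times[b,t]$ has weight
$$W(l,r,b,t)=P(r,t)-P(l,t)-P(r,b)+P(l,b).$$
We use the following standard structure.

*Lemma 6:* We can maintain a vector $z$ of length $O(n)$, in $O(\log n)$ steps per operation, under two operations on an interval of indices: replace each $z_i$ by $\max(z_i+a,c)$, and report the largest $z_i$. The term $c$ may be absent.

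*Proof:* Maps of this form commute with taking maxima. The map $(a,c)$ followed by $(a',c')$ is $(a+a',\max(c+a',c'))$. So each node of a balanced tree can keep its maximum and one postponed map. □

In the *basic sweep* we fix $r$ and move $y$ upwards, maintaining
$$z_x=\max_{b\le y}W(x,r,b,y)\qquad(x\le r).$$
When we pass a point, we add its weight to an interval and then take the maximum with 0. All $n+1$ basic sweeps take $O(n^2\log n)$ time.

Sweeps with additions alone also answer *strip queries*. These ask for the maximum of $P(x,y)-P(x,y')$ over an interval of $x$, or the same with the axes exchanged. Queries that are known in advance cost $O(n^2\log n)$ in total, plus $O(\log n)$ each.

### 3.2 Disjoint rectangles

*Theorem 3:* We can compute $\Delta_{max}$ in $O(n^2\log n)$ time for $\mathcal R_3$, and in $O(n^3)$ time for $\mathcal R_4$.

*Proof:* Given disjoint rectangles, form the intersection graphs of their open projections on the two axes. These graphs share no edge. If one of them is disconnected, a line separates the rectangles.

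With two or three rectangles this must happen. So two cuts separate three rectangles, and each resulting region is a strip or a quadrant. The basic sweeps give the best rectangle with each prescribed vertex, and Algorithm 2 of [DGM] gives the best one with each prescribed pair of opposite sides. Running maxima then give the best rectangle in each quadrant and each strip. We try all $O(n^2)$ pairs of cuts.

If a line separates four rectangles, three cuts separate them completely, and each region has at most three sides. The best rectangles in all such regions are found in $O(n^3)$ time, by a linear scan for each pair of opposite sides followed by running maxima. We try all triples of cuts.

Otherwise both graphs are connected, so they are complementary paths $ABCD$ (for $x$) and $CADB$ (for $y$). Up to reflection, $A$ is left of $C$, $B$ is left of $D$, $A$ is below $B$, and $C$ is below $D$. Let $x',x'',y',y''$ separate these four pairs. The projections of $B$ and $C$ overlap in $x$, so $x'\le x''$. Those of $A$ and $D$ overlap in $y$, so $y''\le y'$. Thus the rectangles lie in the four disjoint quadrants
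$$\{x<x',y<y'\},\quad\{x<x'',y>y'\},\quad\{x>x',y<y''\},\quad\{x>x'',y>y''\}.$$
For fixed $x'\le x''$, the best total is a function of $y'$ plus a function of $y''$. One linear scan maximizes it over $y''\le y'$. □

### 3.3 Two overlapping rectangles

Suppose two rectangles overlap in $[l,r]\times[b,t]$, and let $[x_1,x_2]\times[y_1,y_2]$ be their bounding box. Assign each side of the bounding box to a rectangle that reaches it. If one rectangle gets at least three sides, the union is in $\mathcal R_2$. Otherwise, up to reflection, it is one of the following:

- a *cross*, $[l,r]\times[y_1,y_2]\ \cup\ [x_1,x_2]\times[b,t]$;
- a *step*, $[x_1,r]\times[y_1,t]\ \cup\ [l,x_2]\times[b,y_2]$.

For crosses we gradually trade precision in $x$ for precision in $y$, as butterfly algorithms do in numerical analysis [CDY].

*Lemma 7:* The best cross can be found in $O(n^2\log^2n)$ time.

*Proof:* Add points of weight zero so that $n+1=2^L$. A *block* of level $i$ is a dyadic run of $2^i$ positions in $x$. For two blocks $X,X'$ of level $i$, the points that lie within them cut the $y$ positions into at most $2^{i+1}$ *gaps*. A *cell* is a quadruple $(X,X',Y,Y')$, where $Y$ and $Y'$ are such gaps. There are $O(n^2)$ cells on each level.

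Join a cell of level $i-1$ to a cell of level $i$ if its blocks are contained in the new blocks and its gaps contain the new gaps. Each cell above level 0 has four predecessors. On level 0 the blocks are single positions $l,r$, and on level $L$ the gaps are single positions $b,t$. So the paths through all levels correspond exactly to the quadruples $(l,r,b,t)$. We keep the initial cells with $l\le r$ and the final cells with $b\le t$.

Let $(X_i,X_i',Y_i,Y_i')$ be the cells of a path, and let $l_i,r_i,b_i,t_i$ be the least elements of the four components. If $x\in X_j$, $y\in Y_k$ and $j\le k$, then
$$P(x,y)=P(x,b_j)+\sum_{i=j}^{k-1}\bigl(P(l_i,b_{i+1})-P(l_i,b_i)\bigr)+P(l_k,y)-P(l_k,b_k).\tag{1}$$
To see this, telescope $P(x,y)$ along $b_j,\dots,b_k,y$. In a difference between two elements of $Y_i$ we may replace $x$ by $l_i$, because the rectangle spanned by $X_i$ and $Y_i$ contains no point. The same identity holds with $X'$ in place of $X$, with $Y'$ in place of $Y$, or with both.

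The weight of a cross is
$$W(l,r,y_1,y_2)+W(x_1,x_2,b,t)-W(l,r,b,t).$$
Say that $x_1$ *enters* at the first level $j$ with $x_1\in X_j$, and that $y_1$ *leaves* at the last level $k$ with $y_1\in Y_k$. Define the same for $x_2$ and $y_2$ with $X'$ and $Y'$. The sides $l,r$ enter at level 0, and $b,t$ leave at level $L$. Each of the twelve terms $P(x,y)$ in the weight involves one of $l,r,b,t$. So (1) applies to it, with $j$ the level where $x$ enters and $k$ the level where $y$ leaves.

Attach four bits to each cell, telling whether $x_1,x_2,y_1,y_2$ lie in their respective components. The $x$ bits can only turn on, and are on at level $L$. The $y$ bits are on at level 0, and can only turn off.

After we substitute (1), the variable $x_1$ occurs only in $P(x_1,b_j)-P(x_1,t_j)$. Its admissible values are the positions of $X_j$ to the left of $X_{j-1}$, or just $l$ if $j=0$. Likewise $y_1$ occurs only in $P(l_k,y_1)-P(r_k,y_1)$. Its admissible values are the positions of $Y_k$ below $Y_{k+1}$, or just $b$ if $k=L$. The variables $x_2,y_2$ are symmetric. So each of the four is optimized by one strip query, determined by the edge on which its bit changes. We delete the edge if there is no admissible value.

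Every other term depends only on one edge or end cell and its bits. The best cross is therefore a heaviest path in a layered graph with $O(n^2\log n)$ edges, and each edge needs $O(1)$ strip queries. □

*Lemma 8:* In $O(n^2\log^2n)$ time we can find a range in $\mathcal U_2$ that is at least as heavy as every step whose point set is not in $\mathcal R_2$.

*Proof:* We run the procedure on the reflected and transposed inputs too, so we may assume $r-l\ge t-b\ge1$. Let $h$ be the power of two with $h\le t-b<2h$. The overlap contains a *center* $(x_0,y_0)$ whose coordinates are multiples of $h$. We try all $h$ and all $O(n^2/h^2)$ centers.

The *window* $[y^-,y^+]=[y_0-2h,y_0+2h]\cap[0,n]$ contains $[b,t]$. The $O(h)$ points with heights in the window cut the $x$ positions into gaps. Write $g(x)$ for the gap of $x$.

If $[x_1,l]\times[b,t]$ or $[r,x_2]\times[b,t]$ has no point, we can remove it from the step and obtain two disjoint rectangles. So it suffices to optimize over the steps with
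$$g(x_1)<g(l),\quad l\le x_0\le r,\quad g(r)<g(x_2),\quad y^-\le b\le y_0\le t\le y^+,$$
and with $y_1\le b$ and $t\le y_2$. The part of such a step below $y_0$ has weight
$$W(x_1,r,y_1,y_0)+W(r,x_2,b,y_0),$$
which depends on $x_2$ only through $g_2=g(x_2)$. Symmetrically, the upper part depends on $x_1$ only through $g_1=g(x_1)$. Hence, for each pair $g_1<g(x_0)<g_2$, the two parts can be optimized independently. We treat the lower part, in two cases. Inside the window we write gaps as arguments of $W$.

*Case $y_1\le y^-$.* Let $F(g_1,r)$ be the maximum of $W(x_1,r,y_1,y_0)$ over $x_1\in g_1$ and $y_1\le y^-$. This is one query to the basic sweep for $r$ at height $y^-$, plus $W(g_1,r,y^-,y_0)$. For a fixed $h$ there are only $O(n)$ pairs of a window and a gap. So all values of $F$, and their suffix maxima in $r$ within each gap, take $O(n^2\log n)$ time.

For a given center we can now read off $a(g)=\max\{F(g_1,r):r\in g,\ r\ge x_0\}$ in constant time. The value we need is
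$$\max\{a(g)+W(g,g_2,b,y_0):\ g(x_0)\le g<g_2,\ y^-\le b\le y_0\}.$$
For each $g_1$, we move $g_2$ to the right and apply Lemma 6 to a vector indexed by $b$. On leaving a gap $g$ we take the maximum with $a(g)$, and on passing a point we add its weight to an interval.

*Case $y_1\ge y^-$.* Now everything depends only on gaps, and the lower part is a rectangle with a notch removed. The best notch is
$$N(g_2,y_1)=\max\{-W(g,g_2,y_1,b):\ g(x_0)\le g<g_2,\ y_1\le b\le y_0\}.$$
We compute it with one sweep of the same kind for each $y_1$. The value we need is
$$\max_{y_1}\bigl(W(g_1,g_2,y_1,y_0)+N(g_2,y_1)\bigr).$$
For each $g_2$, we move $g_1$ to the left and maintain a vector indexed by $y_1$.

Each center takes $O(h)$ sweeps of cost $O(h\log n)$. So each of the $O(\log n)$ values of $h$ costs $O(n^2\log n)$. □

*Theorem 4:* We can compute $\Delta_{max}$ for $\mathcal U_2$ in $O(n^2\log^2n)$ time.

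*Proof:* Take the best of the ranges given by Lemma 7, Lemma 8 and the algorithm of [DGM] for $\mathcal R_2$. □

### 3.4 The dynamic case

The following structure uses the partition of [OY]. We give the details to show that it is max-plus and needs no advance knowledge of the points.

*Theorem 5:* For fixed $d\ge2$, we can maintain $\Delta_{max}$ for boxes in $n^{d-1/2}\log^{O(1)}n$ amortized time per insertion or deletion.

*Proof:* Put $D=2d$. Describe a box by the vector $z$ of its upper ends and negated lower ends. A point $p$ then has $D$ thresholds $p_i$, and it lies in the box when $z_i\ge p_i$ for all $i$.

Cut each of the $D$ axes into $O(\sqrt n)$ blocks, closed on the left. A point *belongs* to a block if its threshold is in the interior. We choose the blocks so that $O(\sqrt n)$ points belong to each, and rebuild after every $\sqrt n$ updates.

For a tuple of blocks $(B_1,\dots,B_D)$, cut $B_i$ at every point that belongs both to $B_i$ and to some $B_j$ with $j<i$. In each resulting cell, every point has at most one threshold in the interior. So the maximum over a cell is the weight at its least corner plus $D$ one-dimensional maxima. A dynamic range tree gives the weight at the corner.

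The $i$-th maximum concerns the points of $B_i$ that satisfy the other $D-1$ conditions. This subset is determined by $D-1$ ranks, so there are $O(n^{(D-1)/2})$ possibilities. We list them so that consecutive ones differ in at most one point, and store a persistent balanced tree of prefix sums for each. A cell can then be evaluated in polylogarithmic time.

We claim that the first $i$ coordinates have $O(n^{i/2})$ cells, and that $O(n^{(i-1)/2})$ of them involve any given block $B$. Over a cell of the first $i-1$ coordinates, axis $i$ is cut into $O(\sqrt n)$ pieces. By induction this proves the claim, except when $B$ is on axis $i$. In that case each earlier cell yields one piece of $B$, plus at most one for each point of $B$ that belongs to one of its blocks. Each of the $O(\sqrt n)$ points of $B$ does so for $O(n^{(i-2)/2})$ earlier cells, and the claim follows.

When $p$ is inserted or deleted, we rebuild the trees of its at most $D$ blocks and evaluate all cells that involve them. For every other tuple, $p$ is in all of its boxes or in none. The tuples of the first kind form an orthant in the grid of tuples. We keep the maxima of the tuples in a $2^D$-ary tree over this grid, with postponed additions. Changing one orthant and $D$ slices visits $O(n^{(D-1)/2})$ nodes. A rebuilding costs $n^{D/2}\log^{O(1)}n$, which is within the amortized bound. □

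## 4. Extensions

### 4.1 Colorings

Suppose a program starts only from the weights $\chi(p)$ and 0, and uses only sums and maxima, as Algorithm 2 of [DGM] does. Then the lower bounds for $\Delta_{max}$ hold even if it is required to be correct only for $\pm1$ weights.

Indeed, its output is the maximum of $\langle e,\chi\rangle$ over a set of nonnegative integer vectors $e$. Color the support of such an $e$ with $+1$ and the other points with $-1$. Correctness forces $e$ to be the incidence vector of a range. Coloring a range in the same way shows that every range occurs. So the program is correct for all real weights.

### 4.2 More rectangles

*Theorem 6:* For every fixed even $k$, there are sets of $n$ points on which every max-plus program for $\mathcal U_k$ takes $\Omega(n^k)$ maxima.

*Proof:* Use the template with bars $\{i\}\times\{0,\dots,k\}$ and $\{0,\dots,k\}\times\{i\}$ for odd $i<k$, and with tips $(i,0)$ and $(0,i)$. Step 1 of Lemma 5 applies as for the double cross. Fix the short sides with rulers.

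For $1\le i\le k$, give the vertical long side between $i-1$ and $i$ the offset $u(\alpha_i)$, and the horizontal one the offset $v(\alpha_i)$. Every unit square $(i,j)$ of $[0,k]^2$ is a corner with three parts covered. Links in the squares $(i,i)$ give (a), the rulers at the tips give (b), and the squares $(i,j)$ and $(j,i)$ give (c). □

### 4.3 Unrestricted algorithms

For general algorithms our templates give a reduction rather than a lower bound. It shows that a near quadratic algorithm for $\mathcal R_4$ or $\mathcal U_3$ would solve the maximum-weight $K$-clique problem in time $N^{2K/3+O(1)}$.

*Theorem 7:* Suppose a RAM computes $\Delta_{max}$ for $\mathcal R_4$ or for $\mathcal U_3$, with integer weights, in time $O(n^c)$ where $c\ge1$. Then for fixed $k$ the maximum weight of a $3k$-clique in a graph with $N$ vertices and integer edge weights can be computed in time $O(N^{c(k+1)})$. The weights grow only by a factor polynomial in $N$.

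*Proof:* Give non-edges and repeated vertices a large negative weight. Let each parameter be a $k$-tuple of vertices, so $m=N^k$. As in [BDT], let $u$ order the tuples lexicographically and let $v$ order their reversals lexicographically. Lemma 5 and condition (b) use only that the codes are injective and that $G$ separates their values. So they still hold, and (b) accounts for the edges within a tuple.

Take two entries of different tuples, and the two corners that involve both tuples. If the entries are in places $i,j$ of the codes at one corner, they are in places $k+1-i,\ k+1-j$ at the other. So at one corner the places sum to at most $k+1$. There the edge weight is constant on each of at most $N^{k+1}$ rectangles of offsets. Four signed points with coordinates in $G$ realize the indicator of each rectangle, as in Lemma 4(i).

We have used $O(N^{k+1})$ points. We combine these weights with the constant number of weight functions in Lemma 5, using successively larger multipliers. Then $\Delta_{max}$ is a known constant plus the maximum clique weight. □

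## 5. Conclusions and Problems

For max-plus programs, the near quadratic bound for two disjoint rectangles survives if we add a third rectangle or if we allow overlap. It fails if we do both, or if we add a fourth rectangle. In the same model, a dynamic algorithm can save a factor of about $\sqrt n$ over recomputation and no more. Several questions remain.

1. What are the exponents for $\mathcal U_3$, for $\mathcal R_5$ and for larger $k$?

2. Can the logarithmic factors in Theorems 3, 4 and 5 be removed?

3. Do similar bounds hold for the numerical discrepancy? There the input consists of coordinates rather than weights, and our proofs do not apply.

4. How much can algorithms outside the model gain? The methods of [AV] may lower the exponents $3$ and $d-1/2$.

## References

[AV] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

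[BCNP] J. Barbay, T.M. Chan, G. Navarro and P. Pérez-Lantero, Maximum-weight planar boxes in $O(n^2)$ time (and better). *Inform. Process. Lett.* 114 (2014), 437-445.

[BDT] A. Backurs, N. Dikkala and C. Tzamos, Tight hardness results for maximum weight rectangles. *Proc. 43rd ICALP* (2016), 81:1-81:13.

[Bo] V.A. Bondarenko, Nonpolynomial lower bound for the complexity of the traveling salesman problem in a class of algorithms. *Automation and Remote Control* 44 (1983).

[CDY] E. Candès, L. Demanet and L. Ying, A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.* 7 (2009), 1727-1750.

[Ch] T.M. Chan, Klee's measure problem made easy. *Proc. 54th FOCS* (2013), 410-419.

[DGM] D.P. Dobkin, D. Gunopulos and W. Maass, Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning. *J. Comput. Syst. Sci.* 52 (1996), 453-470.

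[DI] J. Dallant and J. Iacono, Conditional lower bounds for dynamic geometric measure problems. arXiv:2112.10095 (2021).

[FHPS] J. Fernández Goycoolea, L.H. Herrera, P. Pérez-Lantero and C. Seara, Maximum-weight two boxes symmetric difference problem. arXiv:2605.22690 (2026).

[JS] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings. *J. ACM* 29 (1982), 874-897.

[Ju] S. Jukna, *Tropical Circuit Complexity: Limits of Pure Dynamic Programming.* Springer (2023).

[JX] C. Jin and Y. Xu, Tight dynamic problem lower bounds from generalized BMM and OMv. *Proc. 54th STOC* (2022).

[KLM] D.M. Kane, S. Lovett and S. Moran, Near-optimal linear decision trees for k-SUM and related problems. *J. ACM* 66 (2019).

[Mat] J. Matoušek, *Geometric Discrepancy.* Springer (1999).

[OY] M.H. Overmars and C.-K. Yap, New upper bounds in Klee's measure problem. *SIAM J. Comput.* 20 (1991), 1034-1045.

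[Sc] C.P. Schnorr, A lower bound on the number of additions in monotone computations. *Theoret. Comput. Sci.* 2 (1976), 305-315.

[Sh] G.C. Shephard, Decomposable convex polyhedra. *Mathematika* 10 (1963), 89-95.
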